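# Lower Bounds on Minimizing Decision Lists from Truth Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Small decision lists, DNF formulas and decision trees are all hard to find from a sample. For two of these classes the difficulty largely disappears once the sample is the whole truth table: a smallest tree can then be computed exactly, and a smallest DNF can be approximated within a logarithmic factor. We show that decision lists remain hard. We also determine how well they can be approximated, up to a logarithmic factor in the exponent.

Let $f$ have $n$ variables, a truth table of size $N=2^n$, and a decision list of length $s$. Standard methods find a list of length $2^{O(\sqrt{n\log s}\,\log(n/\log s))}$ in time polynomial in $N$. We prove that length $2^{c\sqrt{n\log s}}$ is hard to achieve, for an absolute constant $c>0$. For every small $\delta>0$ it is NP-hard to distinguish length at most $N^{\delta}$ from length more than $N^{c\sqrt\delta}$. So no polynomial in the optimum can be guaranteed unless P = NP. Under the Exponential Time Hypothesis, polynomial time cannot even distinguish length $n^{O(\log n)}$ from length more than $2^{\sqrt n}$.

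## 1 Introduction

This paper studies how well the shortest decision list for a Boolean function can be approximated when the function is completely known. The input is a table of all $N=2^n$ values of $f$. We want a short list that computes $f$, with no limit on the width of its monomials, and we allow time polynomial in $N$.

Hancock, Jiang, Li and Tromp [13] studied this problem for samples. They reduced graph coloring to it, and concluded that lists of length $s$ cannot be learned by lists of length $s^{1+\epsilon}$, for some $\epsilon>0$, unless NP = RP. Such a result has two possible explanations. The algorithm sees only a small part of the function, and it has no time to examine the exponentially many monomials. Truth tables remove both obstacles, and leave only the difficulty of writing a known function compactly.

For the other classes in [13], little difficulty is left. Dynamic programming over the $3^n$ subcubes finds a smallest decision tree. Greedy set covering approximates a smallest DNF within a factor $O(\log N)$, and the hardness results of [3, 11, 17] show that this is nearly the best possible. We know of no earlier non-approximability result for decision lists in this setting.

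Our main result is a deterministic reduction from 3SAT that produces a gap between length $s$ and length $2^{c\sqrt{n\log s}}$. It applies from $s=n^{O(\log n)}$ up to $s=2^{\Omega(n)}$. Three cases are shown below. In each, no algorithm running in time polynomial in $N$ can distinguish the first column from the second.

| Length at most | Length more than | Assumption |
|---|---|---|
| $N^{\delta}$, for small $\delta>0$ | $N^{c\sqrt\delta}$ | P $\ne$ NP |
| $2^{n^{\alpha}}$, for $0<\alpha<1$ | $2^{c\,n^{(1+\alpha)/2}}$ | NP is not in quasi-polynomial time |
| $n^{O(\log n)}$ | $2^{\sqrt n}$ | Exponential Time Hypothesis |

The square root is optimal: Section 5 gives an algorithm whose exponent is larger only by a factor $O(\log(n/\log s))$. For learning, we replace the length $s^{1+\epsilon}$ in [13] by any polynomial in $n$ and $s$. This holds even if the learner has membership and equivalence queries and time $2^{O(n)}$. Arbitrary polynomial bounds were known to be hard for DNF hypotheses [1], also with membership queries [11]. Those results cannot extend to learners with time $2^{O(n)}$, because of the greedy algorithm.

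The problem is also the minimum circuit size problem for the class of decision lists. Several variants of that problem are known to be hard, including those for constant-depth formulas [16] and for partial functions [14]. Cavalar, de Rezende, Gray and Santhanam [6] point out that, apart from a result on circuits with oracle gates [15], the earlier bounds under worst-case assumptions do not reach a factor $N^{\Omega(1)}$. They reach such a factor for monotone circuits on samples, under the randomized Exponential Time Hypothesis. For decision lists we obtain it on total functions, by a deterministic many-one reduction, assuming only P $\ne$ NP.

## 2 Decision Lists and Complexity of Approximation

We fix notation and collect the known results that we use. Logarithms are to base 2, and constants in $O(\cdot)$ are absolute.

- A *monomial* is a conjunction of literals on distinct variables. The empty monomial is always satisfied.
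- A *decision list* is a sequence of *rules* $(m_1,c_1),\dots,(m_l,c_l)$, where each $m_i$ is a monomial and each $c_i$ is a bit. Its value is the bit of the first rule whose monomial is satisfied, or 0 if there is none [21]. Its *length* is $l$.
- $\mathrm{dl}(f)$ is the least length of a list computing $f$. Adding variables on which $f$ does not depend leaves it unchanged.
- The *Exponential Time Hypothesis* says that 3SAT on $v$ variables needs time $2^{\Omega(v)}$.

**Theorem 1** *The following hold.*

1. *Given a sample and a set of monomials containing the empty one, we can decide in polynomial time whether some list over these monomials is consistent with the sample. If so, we can find one that uses each monomial at most once [21].*
2. *For $2\le k\le 2^v$ there is a map $\Gamma:\{0,1\}^v\times[D]\to[M]$, computable in time $v^{O(1)}$, with $D=O((v\log k)^2)$ and $M\le D^2k^2$, such that $|\Gamma(S\times[D])|\ge D|S|/2$ whenever $|S|\le k$ [12].*
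3. *An irreducible polynomial of degree $b$ over $GF(2)$ can be found deterministically in time $b^{O(1)}$ [22].*
4. *In time $2^{O(k)}$ we can find a $k\times 8k$ matrix $H$ over $GF(2)$ such that the map $u\mapsto Hu$ remains onto after any $2k$ or fewer coordinates of $u$ are fixed.*

Item 4 is the Gilbert–Varshamov construction. A Hamming ball of radius $2k$ in $\{0,1\}^{8k}$ has at most $2^{6.5k}$ points. So we can choose the rows greedily so that every nontrivial combination of them has weight more than $2k$. The rows then stay independent when $2k$ columns are deleted.

Our reduction has two stages. The first turns a formula into a game whose positions are short strings. If the formula is satisfiable, one player can finish the game while allowing very few positions to occur. If not, he must allow exponentially many final positions. This is a succinct form of the minimum monotone satisfying assignment problem [2, 10]. The stage draws on three earlier ideas: Umans's use of dispersers for monotone functions given by non-monotone circuits [23], Marx's use of perfect hashing inside monotone circuits [18], and the multiplication of instances in [13]. We also use each game to choose the hash function for the next, which is what makes the gap exponential.

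The second stage turns the game into a total function whose decision lists behave like strategies. Its lower bound is an adversary argument of the kind used for resolution [20]. The random restriction, which leaves each monomial touching few blocks of variables, follows [9, 4].

## 3 Non-approximability of Alternating Programs

We use a concrete form of the alternating machines of [7]. A *program* has a finite set of states and a tape of bits, part of which is its output register. Each state is *existential*, *universal* or *halting*. A non-halting state looks at one fixed tape position. For each value of the bit there, and each $e\in\{0,1\}$, it specifies a new value for that bit and a next state.

A *configuration* is a pair $(q,y)$ of a state and a tape. Thus each non-halting configuration has a *successor 0* and a *successor 1*. A deterministic step is an existential step whose two successors coincide. To *reject* is to enter a state that loops forever. The *start configuration* has a designated start state and the all-zero tape.

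Two players run the program. Prover picks the successor of an existential configuration, and Refuter picks that of a universal one. A *strategy* assigns a successor to every existential configuration. It is *halting* if every play that follows it from the start configuration reaches a halting state. Its *size* is the number of configurations that occur in these plays. Its *outputs* are the contents of the output register at their ends.

Under a halting strategy no play repeats a configuration, since Refuter could otherwise repeat the cycle forever. We may therefore argue by induction on the longest remaining play.

Throughout this section $\varphi$ is a 3-CNF formula on $v$ variables, $v$ is sufficiently large, and $\kappa=\lceil\log v\rceil$.

### 3.1 A Fingerprinting Game

Our programs have no room to store an assignment to $\varphi$. They store a fingerprint of it, which depends on a seed. The following program is started with its seed $p$ in a read-only register.

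**Lemma 2** *Let $2\le K\le 2^{v/4}$ and $1\le b\le v^2$ be integers. In time $v^{O(1)}$ we can construct a program $T(p)$, for seeds $p\in\{0,1\}^b$, with $v^{O(1)}$ states, $O(b+\log K+\kappa)$ tape bits and $O(\log K+\kappa)$ output bits, such that:*

1. *If $\varphi$ is satisfiable, there is a set $X^*$ of size $v^{O(1)}$ such that, for every $p$, the program $T(p)$ has a halting strategy of size $v^{O(1)}$ with all outputs in $X^*$.*
2. *If $\varphi$ is unsatisfiable and $|X|\le K$, then at most $8v^2K^2$ seeds $p$ admit a halting strategy with all outputs in $X$.*

**Proof.** Take $\Gamma$ from Theorem 1 with $k=2K+1$. Then $D=O(v^4)$, and the values of $\Gamma$ are strings of $O(\log K+\kappa)$ bits. We apply $\Gamma$ to shorter strings by padding them with zeros.

For $1\le i\le v$, build a circuit $C_i$ of size $v^{O(1)}$, with binary gates, on inputs $u_1,\dots,u_i$. It has a gate for each bit of each value $\Gamma(u,d)$, $d\in[D]$. The circuit $C_v$ also has a gate $g_\varphi$ computing $\varphi(u)$. Regard $p$ as an element of $GF(2^b)$, and define the fingerprint of $u\in\{0,1\}^i$ as
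$$F_p(u)=\sum_{j=1}^{i}u_jp^j .$$

The game has positions $\mathrm{Member}(i,a)$ and $\mathrm{Gate}(i,a,g,\theta)$, where $a\in GF(2^b)$, $g$ is a gate or input of $C_i$, and $\theta$ is a bit. Prover begins by writing some $a$, and play moves to $\mathrm{Gate}(v,a,g_\varphi,1)$. The other moves are as follows.

- *At $\mathrm{Gate}(i,a,g,\theta)$, where $g$ is fed by $g_0$ and $g_1$.* Prover names bits $\theta_0,\theta_1$. The program rejects unless $g$ maps them to $\theta$. Refuter picks $e$, and play moves to $\mathrm{Gate}(i,a,g_e,\theta_e)$.
- *At $\mathrm{Gate}(i,a,u_j,\theta)$.* Prover names a bit $\xi$. Let $a'=a-\xi p^i$. If $j=i$, the program rejects unless $\xi=\theta$, and play moves to $\mathrm{Member}(i-1,a')$. If $j<i$, Refuter chooses between $\mathrm{Member}(i-1,a')$ and $\mathrm{Gate}(i-1,a',u_j,\theta)$.
- *At $\mathrm{Member}(i,a)$ with $i\ge1$.* Refuter picks $d\in[D]$, and Prover writes a string $z$. Refuter may halt the program with output $z$. Otherwise he picks a bit of $z$, say with value $\theta$, and play moves to $\mathrm{Gate}(i,a,g,\theta)$, where $g$ computes the corresponding bit of $\Gamma(u,d)$.
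- *At $\mathrm{Member}(0,a)$.* The program rejects if $a\ne0$. Otherwise it halts with the zero string as output.

Each move takes polynomially many steps and uses a constant number of registers. In particular, $p^i$ is computed by repeated multiplication in $O(b+\kappa)$ space. The circuits and the field polynomial are built into the states, and scratch space is erased after each move. This gives the stated bounds on the program.

Suppose $u^*$ satisfies $\varphi$. At level $i$, let Prover answer truthfully for the length-$i$ prefix of $u^*$, taking $\xi$ to be its last bit. The program never rejects. Every play halts, because it descends through each circuit at most once. At level $i$ only one value of $a$ occurs, and for each $d$ only one value of $z$. So the strategy has size $v^{O(1)}$. Its outputs lie in the set $X^*$ consisting of the zero string and all values of $\Gamma$ on prefixes of $u^*$. This set does not depend on $p$, which proves item 1.

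For item 2, fix $X$. Let $W_0$ contain only the empty string, and put
$$U_i=\{u\xi: u\in W_{i-1},\ \xi\in\{0,1\}\},\qquad W_i=\{u\in U_i:\Gamma(u,d)\in X\text{ for all }d\}.$$
Any $2K+1$ strings of length $i$ have more than $K$ images under $\Gamma$. Hence $|W_i|\le 2K$ and $|U_i|\le4K$.

Call $p$ *good* if $F_p$ is injective on each $U_i$. Two distinct strings of equal length have the same fingerprint for at most $v$ seeds. So at most $v\cdot\binom{4K}{2}\cdot v\le 8v^2K^2$ seeds are not good.

Suppose a good seed admits a halting strategy with all outputs in $X$. We show that the following holds at every position that occurs under it:

- at $\mathrm{Member}(i,a)$, some $u\in W_i$ has fingerprint $a$;
- at $\mathrm{Gate}(i,a,g,\theta)$, some $u\in U_i$ has fingerprint $a$ and $g(u)=\theta$.

We use induction on the longest remaining play. At $\mathrm{Member}(0,a)$ we must have $a=0$, as required. At a gate fed by $g_0$ and $g_1$, both of Refuter's choices give a string in $U_i$ with fingerprint $a$. These strings are equal because $p$ is good, so $g$ has value $\theta$ on that string.

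At an input $u_j$, the position $\mathrm{Member}(i-1,a')$ gives some $u'\in W_{i-1}$ with fingerprint $a'$. Then $u'\xi$ lies in $U_i$ and has fingerprint $a$. If $j=i$, its $j$th bit is $\xi=\theta$. If $j<i$, Refuter's other choice gives a string in $U_{i-1}$ with fingerprint $a'$ and $j$th bit $\theta$. Since $p$ is good, that string is $u'$.

At $\mathrm{Member}(i,a)$ with $i\ge1$, all the Gate positions that can follow refer to the same $u\in U_i$. So for every $d$, Prover's string $z$ equals $\Gamma(u,d)$. It lies in $X$ because Refuter may output it. Thus $u\in W_i$, and the induction is complete.

The first position now gives a string that satisfies $\varphi$. So if $\varphi$ is unsatisfiable, no good seed admits such a strategy. ■

### 3.2 Amplifying the Gap

We could let Refuter choose the seed freely. But then even a truthful Prover would face more than $K^2$ seeds, and his strategy would be large. Instead we take the seed to be the output of a smaller game. A truthful Prover then faces few seeds, while a cheating Prover faces enough seeds for one of them to be good.

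**Theorem 3** *Let $h\ge4$ and $2^h\kappa\le v$. In time $v^{O(1)}$ we can construct a program $G_h$ with $v^{O(1)}$ states and $O(2^h\kappa)$ tape bits such that:*

1. *If $\varphi$ is satisfiable, $G_h$ has a halting strategy of size $v^{O(h)}$.*
2. *If $\varphi$ is unsatisfiable, every halting strategy for $G_h$ has more than $2^{2^h\kappa}$ outputs.*

**Proof.** In $G_4$, Refuter writes $16\kappa+1$ output bits and the program halts. Both items hold for it.

Given $G_h$, put $E=2^h\kappa$ and $K=2^{E/4}$. The program $G_{h+1}$ has eight rounds. Round $j$ does the following.

1. Run $G_h$ on blank scratch space, and call its output $p$.
2. Run $T(p)$ with parameter $K$, and store its output as $z_j$.
3. Erase everything except $z_1,\dots,z_j$.

The output of $G_{h+1}$ is $(z_1,\dots,z_8)$.

This output has $O(E)$ bits, with a constant independent of $h$, because the output length of $T$ does not depend on the seed length. So passing from $G_h$ to $G_{h+1}$ adds $O(E)$ tape bits, and these additions form a geometric series. The number of states is multiplied by 8 and increased by $v^{O(1)}$. It stays polynomial, since $8^h\le v^3$.

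Suppose $\varphi$ is satisfiable. In each round Prover uses his strategy for $G_h$ and then his strategy for $T(p)$. Because of the erasure, a round starts in one of at most $|X^*|^7$ configurations. From each of these, the number of configurations in the round is at most $v^{O(1)}$ times the size of the strategy for $G_h$. So the size grows by a factor $v^{O(1)}$ from $h$ to $h+1$, which proves item 1.

Suppose $\varphi$ is unsatisfiable, and fix a halting strategy for $G_{h+1}$. Consider any configuration in which round $j$ can start, and let $X$ be the set of values of $z_j$ that can follow. By induction, more than $2^E$ seeds can follow. For each of them, the strategy induces a halting strategy for $T(p)$ with all outputs in $X$. Since $E\ge16\kappa$, we have $2^E\ge 8v^2K^2$. Lemma 2 therefore gives $|X|>K$. This holds at every start of every round, so there are more than $K^8=2^{2E}$ outputs. ■

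## 4 Non-approximability of Decision Lists

We now transfer this gap to total functions.

**Lemma 4** *Let $\sigma,r,\lambda$ be positive integers, with $\sigma$ sufficiently large and $r,\lambda\le2^\sigma$. Let $G$ be a program with at most $2^\sigma$ states and fewer than $\lambda\sigma$ tape bits. There is a function $f$ of $n_0=O(r^2\sigma+r\lambda\sigma)$ variables, whose truth table can be computed in time $2^{O(n_0)}$, such that:*

1. *If $G$ has a halting strategy of size at most $2^\sigma$, then $\mathrm{dl}(f)\le2^{O(\sigma)}$.*
2. *If $\mathrm{dl}(f)\le2^{r\sigma/4}$, then $G$ has a halting strategy with at most $2^{13r\sigma}$ outputs.*

An input to $f$ will hold a few configurations, each with a claim about the value of $f$. A configuration may make a false claim only if suitable successors of it are also present. A strategy then tells a decision list whose claim to believe. The proof occupies the next three subsections.

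### 4.1 From Programs to Total Functions

First extend $G$ to a program $G'$ with exactly $\lambda\sigma$ tape bits. Where $G$ would halt, $G'$ continues deterministically:

1. It sets the last tape bit, which $G$ does not use, so that the tape has even parity.
2. It passes through new *idle* states $I_0,I_1,\dots,I_r$, ignoring the tape and leaving it unchanged.
3. It computes the parity of the tape. It halts if the parity is even, and rejects otherwise.

For $k\ge1$, the state $I_k$ is entered only from $I_{k-1}$. The program $G'$ has at most $2^{3\sigma}$ states. The final parity test never fails in a real play. Its purpose is to make a monomial specify every bit of a tape before relying on it.

The variables of $f$ form a memory and a collection of boxes.

**Memory.** There are $5r+3$ *pages*. A page has $4\sigma$ *words*, and a word has $\lambda$ variables. An *address* is a page together with a set of $\sigma$ of its words. Reading these words in order gives a tape for $G'$. There are at most $(5r+3)2^{4\sigma}\le2^{6\sigma}$ addresses.

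**Boxes.** A *box* consists of $80\sigma$ variables and stores a *record*. To read the record, apply the matrix of Theorem 1 with $k=10\sigma$, followed by a fixed map from $\{0,1\}^{10\sigma}$ onto the set of possible records. So a box can still store any record after at most $20\sigma$ of its variables have been fixed.

Put $t=4r+3$. There are three kinds of boxes, each with at most $2^{10\sigma}$ possible records.

- For $1\le i\le t$, the box of *cell* $i$ stores a state $q$ of $G'$, an address, and a bit $a_i$, called the cell's *claim*. The cell *holds* the configuration $(q,y)$, where $y$ is the tape at that address.
- For $1\le j\le r+1$, a *share* box stores a bit $\beta_j$.
- For each cell $i$, each $e\in\{0,1\}$ and each $1\le j\le r+1$, the box of *link* $(i,e,j)$ stores a bit $a_{i,e,j}$, a *target* cell, and a successor number $e'\in\{0,1\}$. Cell $i$ *owns* this link.

The links with given $i$ and $e$ form *row* $(i,e)$. The links with a given $j$, together with share box $j$, form *column* $j$. Put $a_{i,e,0}=a_i$. Call link $(i,e,j)$ *active* if
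$$a_{i,e,j}\ne a_{i,e,j-1}\oplus\beta_j .$$
Call it *correct* if cell $i$ holds a non-halting configuration, the target holds successor $e'$ of that configuration, and $e'=e$ in case the configuration is existential.

An input is *valid* if

- (V1) cell 1 holds the start configuration;
- (V2) $a_{i,e,r+1}=0$ in every row;
- (V3) every active link is correct.

Define $f(x)=\beta_1\oplus\dots\oplus\beta_{r+1}$ if $x$ is valid, and $f(x)=0$ otherwise. There are $O(r^2)$ boxes and $O(r\lambda\sigma)$ memory variables, so the bounds on $n_0$ and on the running time hold.

### 4.2 Short Lists from Small Strategies

We prove item 1 of Lemma 4. The list first disposes of the invalid inputs.

A violation of (V1) can be seen from one box and at most one memory variable, and a violation of (V2) from one box. A violation of (V3) can be seen from at most five boxes and three memory variables. The boxes are those of the link, the preceding link in its row, the share, the owner and the target. The memory variables are the bit examined by the owner's state and, if the target's tape is wrong, a wrong position in each of the two tapes.

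Take all monomials that specify at most five boxes and three memory variables, and that are satisfied only by invalid inputs. There are $2^{O(\sigma)}$ of them, and every invalid input satisfies one. Put them first in the list, with value 0.

The given strategy extends to a halting strategy for $G'$ of size $2^{O(\sigma)}$. Order its configurations by increasing length of the longest remaining play. For each configuration $(q,y)$ in this order, add one rule for each cell and each setting of that cell's box whose record has state $q$. The monomial specifies this setting, and says that the tape at the recorded address is $y$. The value of the rule is the recorded claim. This adds $2^{O(\sigma)}$ rules.

Let $x$ be valid. By (V1) it satisfies one of these rules. Let the first one belong to cell $i$ and configuration $(q,y)$. Then no cell holds a configuration that comes earlier in the order.

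Suppose $a_i\ne f(x)$. If row $(i,e)$ had no active link, (V2) would give $a_i=\beta_1\oplus\dots\oplus\beta_{r+1}=f(x)$. So both rows of cell $i$ have an active link, and these links are correct. In particular $(q,y)$ is not halting. If it is existential, both its successors are held by cells, including the one chosen by the strategy. If it is universal, some successor is held by a cell, and both successors occur under the strategy. In either case a cell holds an earlier configuration, a contradiction. So the list computes $f$.

### 4.3 Strategies from Short Lists

We prove item 2. Take a list for $f$ of length at most $2^{r\sigma/4}$, and append the empty monomial with value 0. The resulting list $L$ has at most $2^{r\sigma/3}$ rules.

Divide the variables of each box into $10\sigma$ groups of eight, and the words of each page into $2\sigma$ pairs. A box is *heavy* for a monomial $m$ if $m$ contains more than $10\sigma$ of its variables. A page is *heavy* for $m$ if $m$ contains variables from more than $\sigma$ of its pairs. Other boxes and pages are *light*.

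**Claim 5** *There is a partial assignment $\rho$, fixing one variable in each group and one word in each pair, that falsifies every monomial of $L$ with more than $r$ heavy boxes or more than $r$ heavy pages.*

**Proof.** Choose the variables, the words and their values uniformly and independently. A group that contains $k$ variables of $m$ falsifies $m$ with probability $k/16$. So a monomial with more than $r$ heavy boxes survives with probability at most $e^{-10r\sigma/16}$. A pair that contains a variable of $m$ falsifies $m$ with probability at least $1/4$. So a monomial with more than $r$ heavy pages survives with probability at most $(3/4)^{r\sigma}$. Both bounds are below $2^{-0.4r\sigma}$, and a union bound over $L$ finishes the proof. ■

Fix such a $\rho$, and call the variables and words that it fixes *frozen*.

We next extract a set of tapes from $L$. Take a monomial $m$ of $L$ and a sequence of $r+1$ addresses, with repetitions allowed. Suppose that, for every tape position, $m$ specifies the bit in that position at one or more of these addresses. Taking each bit from the first such address gives a tape, which we say is *spelled* by $m$. Let $Z$ be the set of spelled tapes of even parity. Then
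$$|Z|\le 2^{r\sigma/3}\cdot2^{6\sigma(r+1)}\le2^{13r\sigma}.$$

Define the *won* configurations of $G'$ as the least set with these properties:

- All halting configurations are won, and so is $(I_r,y)$ for every $y\in Z$.
- An existential configuration with a won successor is won, provided its state is not $I_r$.
- A universal configuration with two won successors is won.

All other configurations are *lost*.

Suppose the start configuration is won. Let Prover always move to a successor that entered the set of won configurations earlier. Since $G'$ can halt only after passing through $I_r$, every play reaches some $(I_r,y)$ with $y\in Z$. This gives a halting strategy for $G$ with at most $|Z|$ outputs, as required. So we assume that the start configuration is lost, and derive a contradiction.

Call a lost configuration *stuck* if it has the form $(I_r,y)$ with $y$ even. The definitions give three facts.

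- (F1) An idle configuration $(I_k,y)$ is lost exactly when $y\notin Z$. In particular, it is lost if $y$ is odd.
- (F2) The successor of a stuck configuration is won, because the parity test accepts its tape.
- (F3) If a lost configuration is not stuck, then both its successors are lost if it is existential, and at least one is lost if it is universal. For $(I_r,y)$ with $y$ odd, this holds because the parity test rejects.

Call an input *safe* if it is valid, it agrees with $\rho$, every cell holds a lost configuration, and the addresses of the cells lie in distinct pages and consist of unfrozen words.

Safe inputs exist. Let every cell hold the start configuration, on unfrozen words of its own page, and let all claims, shares and bits $a_{i,e,j}$ be 0. Then no link is active. The boxes can store these records, since each has only $10\sigma$ frozen variables.

**Claim 6** *If a safe input $x$ satisfies a monomial $m$ of $L$, then some safe input $x'$ satisfies $m$ and has $f(x')\ne f(x)$.*

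**Proof.** Since $x$ agrees with $\rho$, the monomial $m$ has at most $r$ heavy boxes and at most $r$ heavy pages. We change only variables that are unfrozen and do not occur in $m$. This leaves us two freedoms. First, a light box has at most $20\sigma$ variables that are frozen or occur in $m$, so we can give it any record. Second, a light page has at least $\sigma$ pairs that $m$ does not touch, so it has an address of unfrozen words at which we can write any tape. Heavy boxes will not be changed.

Let $R_1$ consist of cell 1 and all cells whose own box is heavy or that own a heavy link. Let $R$ consist of $R_1$ and the targets of the heavy links. Then $|R_1|\le r+1$ and $|R|\le2r+1$. Form a graph on $R$ with an edge from owner to target for each heavy active link. It has at most $r$ edges, and each edge leads from a configuration to one of its successors. We modify $x$ in three steps.

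*Step 1: remove the stuck configurations from $R$.* Ignoring the directions of edges, consider a connected component in which some cell holds a stuck configuration $(I_r,y)$. We claim that a cell at distance $\ell$ from this cell holds $(I_k,y)$ for some $k\ge r-\ell$.

All distances are at most $r$. So for the inductive step, consider a cell at distance $\ell<r$ that holds $(I_k,y)$ with $k\ge r-\ell\ge1$. The only predecessor of this configuration is $(I_{k-1},y)$. If $k<r$, its only successor is $(I_{k+1},y)$. If $k=r$, its successor is won by (F2), so no cell holds it. This proves the claim.

Thus the component has at most $r+1$ cells, all idle and all with tape $y$. This tape is even and is not in $Z$. Hence there is a tape position whose variable is absent from $m$ at all of their addresses. Otherwise $m$, which is satisfied by $x$, would spell $y$.

Flip this position in every cell of the component. These cells now hold idle configurations with a common odd tape. They are lost by (F1), and they are not stuck. Each edge of the component still leads from some $I_k$ to $I_{k+1}$ with equal tapes, so its link is still correct. Other cells are unaffected, because they use other pages. Cell 1 is among the unaffected cells, since it is not idle.

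Do this for every component that contains a stuck configuration.

*Step 2: supply successors.* There are at least $(5r+3)-r=t$ light pages. So each cell outside $R$ can be given its own light page, not used by any cell of $R$. The box of such a cell is light, so we can make it hold any configuration.

There are at least $t-(2r+1)=2r+2$ cells outside $R$. For each $i\in R_1$ and $e\in\{0,1\}$, reserve a different one, called $\tau(i,e)$. Make it hold a lost successor of the configuration of cell $i$, namely successor $e$ if that configuration is existential. This is possible by Step 1 and (F3). Make the remaining cells outside $R$ hold the start configuration.

*Step 3: change the value.* Among the $r+1$ columns there is one, say $j^*$, with no heavy box. Flip the share $\beta_{j^*}$.

For $i\in R_1$, keep the claim $a_i$ and all bits $a_{i,e,j}$, so that (V2) still holds in the rows of cell $i$. Give every light link of row $(i,e)$ the target $\tau(i,e)$ and the matching successor number. These links are now correct, whether active or not. A heavy link lies outside column $j^*$, so it is active exactly if it was active before. In that case it is an edge of our graph, and it is still correct.

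For $i\notin R_1$, the box of cell $i$ and all its links are light. Keep its current state and address. Set its claim to the new value of $\beta_1\oplus\dots\oplus\beta_{r+1}$, and set $a_{i,e,j}=a_{i,e,j-1}\oplus\beta_j$ along both rows. These rows then end in 0 and have no active link.

The resulting input $x'$ is safe and satisfies $m$. Exactly one share has changed, so $f(x')\ne f(x)$. ■

Now take the first rule of $L$ that is satisfied by some safe input $x$. There is one, because the last monomial is empty. The input $x'$ of Claim 6 satisfies the same rule, and being safe, it satisfies no earlier rule. So $L$ gives $x$ and $x'$ the same value, although $f(x)\neq f(x')$. This is the desired contradiction. ■ (End of proof of Lemma 4.)

### 4.4 The Lower Bounds

Combining the two stages gives our main result.

**Theorem 7** *There are a constant $C$ and a deterministic algorithm with the following property. The algorithm is given a 3-CNF formula $\varphi$ on $v$ variables, and integers $n\le v$ and $s\ge2$ such that*
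$$C\,\log v\cdot\log\frac{n}{\log s}\ \le\ \log s\ \le\ \frac nC .$$
*In time $2^{O(n)}$ it produces the truth table of a function $f$ of $n$ variables. If $\varphi$ is satisfiable, then $\mathrm{dl}(f)\le s$. If $\varphi$ is unsatisfiable, then $\mathrm{dl}(f)>2^{\sqrt{n\log s}/C}$.*

**Proof.** Let $A$ be a constant such that the bound in item 1 of Lemma 4 is at most $2^{A\sigma}$. We choose a large constant $B$, and then $C$ large in terms of $A$ and $B$. Put
$$\sigma=\Big\lfloor\frac{\log s}{A}\Big\rfloor,\qquad r=\Big\lfloor\frac1B\sqrt{\frac n\sigma}\Big\rfloor,\qquad \kappa=\lceil\log v\rceil .$$
By the assumptions on $s$, we can make $r$, $v$ and $\sigma/\kappa$ as large as we like by increasing $C$.

Let $h$ be the least integer with $2^h\kappa\ge13r\sigma$. Then $h\ge4$ and
$$2^h\kappa\le26r\sigma\le r^2\sigma\le n\le v .$$
So Theorem 3 gives a program $G_h$ with $O(r\sigma)$ tape bits. Choose $\lambda=O(r)$ so that it has fewer than $\lambda\sigma$ tape bits.

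To compare its other parameters with $2^\sigma$, note that
$$h\kappa\le\kappa\log(26r)+\kappa\log(\sigma/\kappa).$$
We have $\log(26r)=O(\log(n/\log s))$, so the first term is $O(\sigma/C)$. The second term is $\sigma\cdot(\log\mu)/\mu$, where $\mu=\sigma/\kappa$. Hence $h\kappa/\sigma$ is as small as we like when $C$ is large. It follows that $r$, $\lambda$, the number of states and the bound $v^{O(h)}$ of Theorem 3 are all at most $2^\sigma$.

Apply Lemma 4 to $G_h$. The function has $O(r^2\sigma)$ variables, which is at most $n$ when $B$ is large. Pad it to exactly $n$ variables. The total time is $v^{O(1)}+2^{O(n)}=2^{O(n)}$.

If $\varphi$ is satisfiable, then $\mathrm{dl}(f)\le2^{A\sigma}\le s$. If not, every halting strategy has more than $2^{13r\sigma}$ outputs, so $\mathrm{dl}(f)>2^{r\sigma/4}$. Finally, $r\sigma=\Omega(\sqrt{n\sigma})=\Omega(\sqrt{n\log s})$, with constants that depend only on $A$ and $B$. ■

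In the next corollary, $f$ is given by its truth table, and polynomial time means polynomial in $N=2^n$.

**Corollary 8** *There are absolute constants $c,c'>0$ such that the following hold.*

1. *For every sufficiently small constant $\delta>0$, it is NP-hard to distinguish $\mathrm{dl}(f)\le N^\delta$ from $\mathrm{dl}(f)>N^{c\sqrt\delta}$. Hence, unless P = NP, there is no constant $k$ for which a list of length at most $(n\cdot\mathrm{dl}(f))^k$ can be found in polynomial time. It is also NP-hard to approximate $\mathrm{dl}(f)$ within a factor $N^\epsilon$, for some $\epsilon>0$.*
2. *For $0<\alpha<1$, no polynomial time algorithm distinguishes $\mathrm{dl}(f)\le2^{n^\alpha}$ from $\mathrm{dl}(f)>2^{c\,n^{(1+\alpha)/2}}$, unless NP is contained in quasi-polynomial time.*
3. *No polynomial time algorithm distinguishes $\mathrm{dl}(f)\le n^{c'\log n}$ from $\mathrm{dl}(f)>2^{\sqrt n}$, unless 3SAT on $v$ variables can be solved in time $2^{O(\sqrt v)}$.*

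**Proof.** Take $c=1/(2C)$ and $c'=3C$, and apply Theorem 7 with the following parameters. In each case its conditions hold for large $v$.

For item 1, let $\delta\le1/C$, and take $n=\lceil(2C/\delta)\log(2/\delta)\log v\rceil$ and $\log s=\lfloor\delta n\rfloor$. The reduction runs in time polynomial in $v$. The first consequence follows by choosing $\delta$ with $c\sqrt\delta>k\delta$. The second follows by choosing it with $c\sqrt\delta>\delta$.

For item 2, take $n=\lceil\log v\rceil^{\lceil2/\alpha\rceil}$ and $\log s=\lfloor n^\alpha\rfloor$.

For item 3, take $n=\lceil\sqrt v\rceil$ and $\log s=\lceil2C\log^2n\rceil$. ■

The usual passage from approximation to learning [19] gives the next result. As in [13], the bound on the length of the hypothesis does not depend on the accuracy.

**Corollary 9** *Consider a learner that is given $n$, $\epsilon$ and a bound $s$ on the length of a target decision list. It may use uniform random examples, membership queries and equivalence queries, and time polynomial in $2^n$ and $1/\epsilon$. With probability at least $2/3$ it must output a decision list with error at most $\epsilon$ under the uniform distribution.*

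1. *If its output has length at most $(ns)^k$, for a constant $k$, then NP = RP.*
2. *If its output has length at most $2^{\sqrt n}$ whenever $n$ is large and $s\le n^{c'\log n}$, then 3SAT has a randomized algorithm running in time $2^{O(\sqrt v)}$.*

**Proof.** Construct $f$ as in item 1 or item 3 of Corollary 8. Run the learner with $\epsilon=2^{-n-1}$ for its allotted time, answering all queries from the truth table. Accept if it returns a list that is within the stated length and computes $f$ exactly. A satisfiable formula is accepted with probability at least $2/3$. An unsatisfiable formula is never accepted. ■

## 5 Approximability of Decision Lists

We finish by showing that Theorem 7 is nearly tight. The method is not new. It is the branching on popular literals used in [5, 8, 1], followed by Rivest's algorithm. We include the proof to have the bound in the form needed here.

**Theorem 10** *There is an algorithm that, given the truth table of $f$, finds a decision list for $f$ in time $2^{O(n)}$. If $\mathrm{dl}(f)\le s$, where $2\le s\le2^{n/100}$, then this list has length $2^{O(\sqrt{n\log s}\,\log(n/\log s))}$.*

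**Proof.** For each subcube $Q$, in order of increasing dimension, we compute a list that is correct on $Q$ and whose monomials are false outside $Q$. We keep the shortest of the following candidates.

- For each $k$, apply item 1 of Theorem 1 on $Q$, using all monomials with at most $k$ literals on the free variables. If this succeeds, conjoin each monomial with the literals defining $Q$.
- For each free variable, concatenate the lists already computed for the two halves of $Q$.

There are $3^n$ subcubes, so this takes time $2^{O(n)}$.

For the analysis, fix a list for $f$ of length at most $s$, and put $k=\lceil\sqrt{n\log s}\,\rceil$. Call one of its monomials *wide* in $Q$ if $Q$ does not falsify it and it has more than $k$ literals on free variables. If there are wide monomials, some literal on a free variable occurs in at least a fraction $k/(2n)$ of them. Branch on that variable, and continue in both halves until no wide monomial remains.

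The branch that falsifies the literal multiplies the number of wide monomials by at most $1-k/(2n)$. The other branch does not increase it. Since
$$s\,\big(1-k/(2n)\big)^{2k}\le s\,e^{-k^2/n}<1,$$
a path takes at most $2k$ falsifying branches. So the resulting tree has at most $\sum_{i\le2k}\binom ni$ leaves.

At each leaf the first kind of candidate succeeds with width $k$, and it has length at most $\sum_{i\le k}\binom{2n}{i}$. The algorithm does at least as well as concatenating these lists. The product of the two sums is $(n/k)^{O(k)}$, which gives the stated bound. ■

Two gaps remain. The exponents in Theorems 7 and 10 differ by a factor $O(\log(n/\log s))$. Also, our lower bound begins at $s=n^{O(\log n)}$, so it does not cover functions whose shortest lists have length polynomial in $n$.
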